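# Streaming Low-Rank Matrix Approximation within One Column of Optimal Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropp, Yurtsever, Udell, and Cevher reconstruct a rank-$k$ approximation of an $m\times n$ matrix from a linear sketch of about $k(m+n)$ numbers. Their bound on the squared Frobenius error exceeds the best rank-$\varrho$ error by a factor of at least $(k+\varrho)/(k-\varrho)$. For large matrices, this paper lowers the factor to $(1+\delta)k/(k-\varrho)$ at the same storage. The new bound holds for every input, for all $\varrho\le(1-\delta)k$ at once, and after truncation to rank $\varrho$. A dense sketch attains it in expectation. A structured sketch, with $O(m+n)$ storage for test matrices and fast rank-one updates, attains it with high probability. No linear sketch can guarantee an expected factor asymptotically below $(k+1)/(k+1-\varrho)$.

## 1. Motivation

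A simulation may produce a matrix $A\in\mathbb F^{m\times n}$, where $\mathbb F=\mathbb R$ or $\mathbb C$, as a sum of updates that cannot be revisited. A linear sketch of $A$ can be maintained during such a stream, and a low-rank approximation can be extracted at the end. Memory is the limiting resource. We therefore ask how small the error can be when the sketch holds $T$ numbers.

### 1.1. Streaming, Sketching, and Matrix Approximation

Write $\tau_{\varrho+1}^2(A)=\sum_{i>\varrho}\sigma_i^2(A)$. The method of Tropp, Yurtsever, Udell, and Cevher stores $T=k(m+n)+s^2$ numbers. Their main result [18, Thm. 5.1] states that, for $s\ge 2k+\alpha$,

$$
\mathbb E\|A-\hat A\|_F^2\le\frac{s-\alpha}{s-k-\alpha}\cdot\min_{\varrho<k-\alpha}\frac{k+\varrho-\alpha}{k-\varrho-\alpha}\,\tau_{\varrho+1}^2(A),\tag{1.1}
$$

where $\alpha=1$ over $\mathbb R$ and $\alpha=0$ over $\mathbb C$. Their bound for the rank-$r$ truncation [18, Cor. 5.5] is weaker. At $\varrho=r$, it exceeds $3\tau_{r+1}(A)$ for the unsquared error.

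### 1.2. Contributions

We change both the sketch and the reconstruction.

- We replace the factor in (1.1) by $(1+\delta)k/(k-\varrho)$, where $k=T/(m+n)$. As $\delta\to0$, the excess error is at most half as large. The result covers budgets just above $\varrho(m+n)$, and truncation costs nothing (Theorem 4.1).
- We attain the same factor with a structured sketch whose test matrices occupy $O(m+n)$ numbers (Theorem 4.2).
- We prove a lower bound for all linear sketches and all reconstructions. It matches the upper bound when $k$ is increased by one (Theorem 4.3).

The table lists limiting factors for large square matrices with $k=4\varrho$ and large $\varrho$.

| Method | Output rank | Factor |
|---|---|---|
| (1.1), with $s=2k$ | $4\varrho$ | $10/3$ |
| Generalized Nyström, best split [12] | $\approx2.2\varrho$ | $\approx2.95$ |
| (1.1), with $s\gg k$ | $4\varrho$ | $5/3$ |
| This paper | $\varrho$ | $4/3$ |
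| Lower bound | any | $4/3$ |

### 1.3. Roadmap

Section 2 describes the methods and earlier work. Section 3 counts costs, and Section 4 states the theorems. The appendices contain the proofs.

### 1.4. Notation

Assume $m\ge n$, and set $M=m+n$ and $L=\log M$. From now on, $k=T/M$, which need not be an integer. The spectral norm is $\|\cdot\|$, and $[\![X]\!]_r$ is a best approximation of rank at most $r$. Standard Gaussian variables satisfy $\mathbb E|g|^2=1$ in both fields.

Fix $\delta\in(0,1)$, put $\bar\varrho=\lfloor(1-\delta)k\rfloor$, and assume $\bar\varrho\ge1$. The tolerance $\eta>0$ is sufficiently small in terms of $\delta$. The notation $O(\cdot)$ hides constants that depend at most on $\delta$, and not on $\eta$. The constants $C,c>0$ may depend on both. Throughout, $n$ is sufficiently large.

## 2. Sketching and Low-Rank Approximation of a Matrix

### 2.1. Dimension Reduction Maps

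A *scrambler* on $\mathbb F^p$ applies random signs, then the unitary cosine or Fourier transform, then a uniformly random permutation. An *SRFT* with $s$ rows consists of $s$ fixed rows of a scrambler, multiplied by $\sqrt{p/s}$.

Given orthonormal bases $Q,P$ and a core sketch $\Phi A\Psi^*$, we use the estimate of $Q^*AP$ from [18]:

$$
\mathsf C=(\Phi Q)^\dagger(\Phi A\Psi^*)\big((\Psi P)^\dagger\big)^*.\tag{2.1}
$$

Our gain comes from finding better bases.

### 2.2. The Dense Sketch

Let $\theta=\theta(\eta)$ be given by Lemma A.5, and set

$$
R=\lceil(1+2\theta^{-2})k\rceil,\quad J=\lceil M^{1/12}\rceil,\quad q=\lfloor T/J^2\rfloor,\quad T_0=T-(2J+1)q.
$$

Draw the following Gaussian maps independently, and store their images of $A$:

- a standard map $\mathcal G:\mathbb F^{m\times n}\to\mathbb F^{T_0}$;
- maps $\mathcal H_0,\dots,\mathcal H_J:\mathbb F^{m\times n}\to\mathbb F^q$ with entries of variance $1/q$;
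- core maps $A\mapsto\Phi_jA\Psi_j^*$ for $1\le j\le J$, where $\Phi_j,\Psi_j$ have $\lfloor\sqrt q\rfloor$ rows.

**Refinement.** Start from a matrix $X_0$ of rank at most $\bar\varrho$. The residuals $D_i=A-X_i$ are unknown, but their sketches are computable. Round $j=1,\dots,J$ has four steps. Gram–Schmidt skips any vector in the span of its predecessors.

1. Apply Gram–Schmidt to $\mathcal G(D_0),\dots,\mathcal G(D_{j-1})$ to obtain $u_1,\dots,u_p$.
2. Apply Gram–Schmidt to $\mathcal H_j(D_0),\dots,\mathcal H_j(D_{j-1})$. Let $\tilde c\in\mathbb F^p$ list the coordinates of $\mathcal H_j(D_{j-1})$ in this basis.
3. Let $Q_j,P_j$ contain the $R$ leading left and right singular vectors of
$$W_j=X_{j-1}+T_0^{-1/2}\sum\nolimits_i\tilde c_i\,\mathcal G^*(u_i).$$
4. Form $\mathsf C_j$ by (2.1) from the $j$th core sketch, and set $X_j=Q_j[\![\mathsf C_j]\!]_kP_j^*$.

**Initialization and output.** Compute a *pilot* $X_\star$ that minimizes $\|\mathcal G(A-X)\|$ over matrices of rank at most $\bar\varrho$. Put $\hat e=\|\mathcal H_0(A-X_\star)\|$. Let $\lambda$ be the least integer power of two that is at least $e^{\sqrt J}\hat e$, with $\lambda=0$ if $\hat e=0$. Draw a standard Gaussian matrix $\Xi$, and refine from

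$$X_0=[\![X_\star+\lambda\Xi]\!]_{\bar\varrho}.$$

Return $\hat A=X_J$ if $\|X_J-X_\star\|_F\le M\hat e$. Otherwise return $\hat A=X_\star$.

### 2.3. The Block Sketch

The map $\mathcal G$ is larger than $A$ itself. To obtain a streaming method, we apply the dense sketch only to small diagonal blocks of a scrambled copy of $A$. Set

$$B=\lfloor n/(k^3L^{25})\rfloor,\qquad \ell=\lceil k^2L^6\rceil,\qquad s=\lceil\ell^2L^4\rceil.$$

Suppose first that $B$ divides $m$ and $n$. Draw scramblers $S$ on $\mathbb F^m$ and $S'$ on $\mathbb F^n$, and split each into $B$ equal groups of rows $S_i$ and $S_i'$. Using independent test matrices, store three items.

1. **Blocks.** A dense sketch of each matrix $A_i=B\,S_iAS_i'^*$, with budget $\lfloor(1-\eta)T/B\rfloor$ and with $\delta/2$ in place of $\delta$. All blocks share the same Gaussian maps.
2. **Links.** The $\ell\times\ell$ matrices $\Gamma S_iA\Omega^*$ and $\Gamma'S_i'A^*\Upsilon^*$ for each $i$. Here $\Gamma,\Gamma'$ are Gaussian and $\Omega,\Upsilon$ are SRFTs, all with $\ell$ rows.
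3. **Core.** The matrix $\Phi A\Psi^*$, where $\Phi,\Psi$ are SRFTs with $s$ rows.

To reconstruct, run Section 2.2 on each block, and call the final bases $Q^{(i)},P^{(i)}$. Let $Q$ be an orthonormal basis for the range of

$$
\hat Y=\sum\nolimits_iS_i^*Q^{(i)}(\Gamma Q^{(i)})^\dagger(\Gamma S_iA\Omega^*)\in\mathbb F^{m\times\ell}.\tag{2.2}
$$

Build $P$ in the same way from the $P^{(i)}$ and the other links. Form $\mathsf C$ by (2.1), and return $\hat A=Q[\![\mathsf C]\!]_kP^*$.

For general $m,n$, pad $A$ with fewer than $B$ zero rows and columns. This changes $M$ by a factor $1+o(1)$. Delete the padded rows from $\hat Y$ and its counterpart before orthonormalizing.

### 2.4. Intuition

In [18], one part of the sketch locates the range and another locates the co-range. Each part contributes about $\varrho/(k-\varrho)$ to the error factor. A measurement that mixes many rows and columns can serve both purposes.

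If the current error is $\varepsilon$, then $W_j$ resembles $A$ plus white noise of variance $\varepsilon^2/T$. Compressing $A$ to the leading singular subspaces of $W_j$ lowers each squared singular value by at most about $M\varepsilon^2/T$. Each round therefore acts as

$$\varepsilon^2\mapsto\tau_{\varrho+1}^2+(\varrho/k)\varepsilon^2,$$

whose fixed point is $k\tau_{\varrho+1}^2/(k-\varrho)$.

A diagonal block has nearly the same leading singular values as $A$, and it reveals one segment of each leading singular vector. The links align these segments with little additional storage.

### 2.5. Discussion of Related Work

**Approaches from numerical linear algebra.** The closest work is [18], which builds on [6, 17, 19]. We reuse its core estimate and its device of a small, independent error sketch, which it attributes to Martinsson. Epperly and Webber [12] determine the sharp worst-case errors of the generalized Nyström method and of the randomized SVD [13]. The limiting factor for the two-pass randomized SVD with $k$ complex test vectors is $k/(k-\varrho)$, which we attain in one pass. Chang and Yang [7] improve one-pass methods by a sketched power iteration.

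**Approaches from theoretical computer science.** The papers [6, 8] study the order of the storage needed for relative-error approximation. They do not identify the error factor at a given budget.

**Approaches from compressed sensing.** Our refinement is a variant of approximate message passing. Factors of the form $T/(T-d)$, where $d$ measures model complexity, are familiar from noise sensitivity [10, 20]. Romanov and Gavish [16] observed experimentally that message passing recovers rank-$\varrho$ matrices from about $\varrho(m+n)$ dense measurements.

Our proofs use Gaussian conditioning [2, 5], which was extended to nonseparable maps in [4]. The decomposition (A.5) is in the style of [14]; see also [15]. The functions (A.1) come from the singular vector overlaps of spiked matrices [3]. The pilot analysis is a quantitative relative of the uniqueness results in [11]. Lower bounds based on very large leading singular values appear in [9, 12].

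## 3. Implementation and Costs

Both sketches are linear, so an update to $A$ is processed by adding its sketch. The dense sketch holds at most $T_0+(2J+1)q=T$ numbers.

For the block sketch, assume $m\le n/\delta$ and $k\le n^{1/11}$. Its size is at most

$$(1-\eta)T+2B\ell^2+s^2=(1-\eta+o(1))T\le T.$$

Each block has sides $O(k^3L^{25})$, so the shared Gaussian maps have $O(k^{10}L^{75})=o(M)$ entries. The six fast transforms need $O(M)$ numbers. As in [18], this fixed cost is not charged to $T$.

A rank-one update requires six fast transforms and $B$ small dense products, or $(kL)^{O(1)}M$ operations. Apart from the pilots, reconstruction in factored form also takes $(kL)^{O(1)}M$ operations, with the usual cubic cost assigned to a small SVD.

A pilot is a global nonconvex minimization, and we claim no efficient algorithm for it. Pilots can be omitted at the price of a very small additive error.

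## 4. *A Priori* Error Bounds

### 4.1. Analysis of the Approximations

Define

$$
\mathcal E_r(A)=\min_{0\le\varrho\le\min\{r,(1-\delta)k\}}\ \frac{k}{k-\varrho}\,\tau_{\varrho+1}^2(A).
$$

**Theorem 4.1 (Dense Sketch: Error Bound).** *For each $\delta\in(0,1)$, there is an $n_0$ with the following property. Let $m\ge n\ge n_0$ and $(1-\delta)^{-1}\le k\le n^{3/4}$. For every $A\in\mathbb F^{m\times n}$ and every $r$, the output of Section 2.2 has rank at most $k$ and satisfies*

$$\mathbb E\|A-[\![\hat A]\!]_r\|_F^2\le(1+\delta)\,\mathcal E_r(A).$$

**Theorem 4.2 (Block Sketch: Error Bound).** *Assume also that $m\le n/\delta$ and $k\le n^{1/11}$. For every $A$, with probability at least $1-1/M$, the output of Section 2.3 satisfies*

$$\|A-[\![\hat A]\!]_r\|_F^2\le(1+\delta)\,\mathcal E_r(A)\quad\text{for all }r.$$

*If the pilots are omitted and each block starts from $X_0=0$, the same statement holds with $M^{-10}\|A\|_F^2$ added on the right.*

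The proofs appear in Appendices A and B.

**Remark (Comparison).** At equal storage, the factor in (1.1) is at least $(1+\varrho/k)\cdot k/(k-\varrho)$. The new factor is therefore smaller whenever $\delta<\varrho/k\le1-\delta$. Unlike (1.1), our bounds require large dimensions, and we do not estimate $n_0(\delta)$.

### 4.2. Limits of Linear Sketching

Let $d_\varrho=\varrho(m+n-\varrho)$.

**Theorem 4.3 (Arbitrary Sketches: Lower Bound).** *Let $1\le\varrho<n$ and $T<mn$. Consider any random linear map $\mathbb F^{m\times n}\to\mathbb F^T$ and any randomized reconstruction, of any rank. Suppose that a finite constant $\Lambda$ satisfies $\mathbb E\|A-\hat A\|_F^2\le\Lambda\,\tau_{\varrho+1}^2(A)$ for every $A$. Then $T\ge d_\varrho$ and*

$$\Lambda\ge\frac{mn-T}{mn-d_\varrho}\left(1+\frac{d_\varrho}{T-d_{\varrho-1}}\right).$$

The proof appears in Appendix C. In the range of Theorem 4.1, the right-hand side equals $(1-o(1))(k+1)/(k+1-\varrho)$. Thus any competing linear sketch can save asymptotically at most $m+n$ numbers, which is one column of each factor.

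## 5. Conclusions

For large matrices, the best expected error factor available from $k(m+n)$ linear measurements lies between $(k+1)/(k+1-\varrho)$ and $k/(k-\varrho)$. A sketch with small test matrices and fast updates reaches the latter value with high probability. We chose the parameters to simplify the proofs and have not tested the method numerically. Practical block sizes and the remaining one-column gap are open problems.

## Appendix A. Analysis of the Dense Sketch

### A.1. Facts about Random Matrices

The constants in the next two facts are absolute, and $\vartheta\in(0,1)$. All matrices have $O(M)$ rows and columns.

**Fact A.1 (after [1]).** *Let $\Phi$ be an SRFT with at least $C\vartheta^{-2}L^3$ rows, and fix $X$ with columns $x_i$. With probability at least $1-M^{-10}$,*

$$|\langle\Phi x_i,\Phi x_j\rangle-\langle x_i,x_j\rangle|\le\vartheta\|x_i\|\|x_j\|\quad\text{for all }i,j.$$

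*In particular, $\|X^*(\Phi^*\Phi-I)X\|_F\le\vartheta\|X\|_F^2$ and $\|\Phi X\|_F^2\le(1+\vartheta)\|X\|_F^2$.*

Indeed, the signs and the transform make all squared coordinates of a fixed vector at most $O(L)$ times their average, except with probability $M^{-15}$. Apply Hoeffding's inequality for sampling without replacement, polarization, and a union bound.

**Fact A.2 (Sketched Least Squares).** *Fix $X$ and a matrix $Q$ with $p$ orthonormal columns. Put $X_\perp=(I-QQ^*)X$. The bound*

$$\|(\Phi Q)^\dagger\Phi X-Q^*X\|_F\le\vartheta\|X_\perp\|_F$$

*fails with probability at most $2e^{-u}$ if $\Phi$ is Gaussian with $s\ge C\vartheta^{-2}(p+u)$ rows. It fails with probability at most $M^{-10}$ if $\Phi$ is an SRFT with $s\ge C\vartheta^{-2}p^2L^3$ rows.*

The matrix on the left is $(\Phi Q)^\dagger\Phi X_\perp$. In the Gaussian case, $\Phi Q$ is independent of $\Phi X_\perp$, and $\|(\Phi Q)^\dagger\|\le2/\sqrt s$ except with probability $e^{-u}$. Gaussian concentration then gives the bound $2s^{-1/2}(\sqrt p+\sqrt{2u})\|X_\perp\|_F$. In the SRFT case, apply Fact A.1 to $[Q\ X_\perp]$ with tolerance $\vartheta/(2p)$, and use the normal equations.

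### A.2. Accurate Bases

Let $a=n/M$ and $b=m/M$. For $t\ge0$, define

$$
h_1(t)=\min\Big\{t,\frac{b(t+a)}{t+b}\Big\},\qquad h_2(t)=\min\Big\{t,\frac{a(t+b)}{t+a}\Big\}.\tag{A.1}
$$

Both functions equal $t$ for $t\le\sqrt{ab}\le1/2$. For larger $t$, their sum is $1-(b-a)^2t/((t+a)(t+b))$. Hence

$$h_1+h_2\le1.$$

Differentiation shows that $\nu h_i(t/\nu)$ is nondecreasing in $\nu$. It also shows that $h_i$ is $3$-Lipschitz as a function of $(1+t)^{-1}$.

**Definition A.3.** Let $Q,P$ be orthonormal bases, with projectors $\Pi=QQ^*$ and $\Pi'=PP^*$. The pair is *$(\nu,\eta)$-accurate* for $A$ if

$$
A^*(I-\Pi)A\preceq\nu\,[h_1(A^*A/\nu)+\eta I],\qquad A(I-\Pi')A^*\preceq\nu\,[h_2(AA^*/\nu)+\eta I].
$$

At $\nu=0$, both right-hand sides are zero. Accuracy persists when $\nu$ increases.

The definition treats the two sides separately. This will let us combine a left basis from one block with a right basis from another.

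**Lemma A.4 (From Bases to Approximations).** *Let $(Q,P)$ be $(\nu,3\eta)$-accurate. Compute $\mathsf C$ by (2.1), using independent maps to which Fact A.2 applies with $\vartheta=\eta$. Outside the two failure events of that fact, for all $\varrho\le r$,*

$$\|A-Q[\![\mathsf C]\!]_rP^*\|_F^2\le(1+6\eta)^3\,[\tau_{\varrho+1}^2(A)+\varrho\nu].$$

*Proof.* We first show that

$$\sigma_i^2(Q^*AP)\ge\sigma_i^2(A)-(1+6\eta)\nu.\tag{A.2}$$

This is trivial if $\nu=0$, so scale to $\nu=1$. Take a compact SVD $A=U\Sigma V^*$, and put

$$F_1=U^*\Pi U,\qquad F_2=V^*\Pi'V,\qquad D=\Sigma^2-h_2(\Sigma^2)\succeq0.$$

Accuracy gives $\Sigma F_2\Sigma\succeq D-3\eta I$ and $F_1\succeq I-\Sigma^{-2}(h_1(\Sigma^2)+3\eta I)$. Therefore

$$
\sigma_i^2(Q^*AP)=\lambda_i(F_1^{1/2}\Sigma F_2\Sigma F_1^{1/2})\ge\lambda_i(D^{1/2}F_1D^{1/2})-3\eta.
$$

Since $D$ is diagonal and $D\preceq\Sigma^2$,

$$D^{1/2}F_1D^{1/2}\succeq D-h_1(\Sigma^2)-3\eta I\succeq\Sigma^2-(1+3\eta)I.$$

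This proves (A.2).

Let $e_r$ be the least Frobenius error among matrices $QXP^*$ of rank at most $r$. By (A.2),

$$e_r^2=\|A\|_F^2-\sum\nolimits_{i\le r}\sigma_i^2(Q^*AP)\le\tau_{\varrho+1}^2(A)+(1+6\eta)\varrho\nu.$$

Apply Fact A.2 to $A$, and then to the adjoint of $(\Phi Q)^\dagger\Phi A$. We obtain

$$\|\mathsf C-Q^*AP\|_F\le3\eta\|A-\Pi A\Pi'\|_F\le3\eta e_r.$$

Within the same class, $Q[\![\mathsf C]\!]_rP^*$ is a best approximation of $A+Q(\mathsf C-Q^*AP)P^*$. Two triangle inequalities bound its error for $A$ by $(1+6\eta)e_r$. ∎

### A.3. Range Finding in Gaussian Noise

The next result has no restriction on the size of the leading singular values.

**Lemma A.5.** *For each $\eta\in(0,1)$, there is a $\theta>0$ with the following property. Suppose that $R\le\min\{n,\theta M\}$ and $\sigma_{R+1}(A)\le\theta$. Let $Z$ have independent centered Gaussian entries of variance $1/M$. With probability at least $1-e^{-cM}$, for every $\Delta$ with $\|\Delta\|\le\theta$, the $R$ leading singular vectors of $W=A+Z+\Delta$ form a $(1,\eta)$-accurate pair.*

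*Proof.* We prove the first inequality in Definition A.3. The second follows by taking adjoints and exchanging $a$ and $b$. Write $[\![A]\!]_R=U\Sigma V^*$, where $U,V$ have $R$ columns. Then $W=U\Sigma V^*+N$ with $\|N-Z\|\le2\theta$.

*Step 1: a weighted resolvent estimate.* Let $w=w(\zeta)$ be the solution of

$$\zeta=(w+a)(w+b)/w=w+1+ab/w\quad\text{with }|w|>\sqrt{ab}.$$

Fix $\kappa>0$, and put $z=\mathrm i\kappa$ and $\zeta=z^2$. Write $\operatorname{dil}(X)=\begin{bmatrix}0&X\\X^*&0\end{bmatrix}$ and $E=\operatorname{diag}(U,V)$.

By unitary invariance and the Marchenko–Pastur law,

$$
\mathbb E\,(z-\operatorname{dil}Z)^{-1}=\operatorname{diag}\Big(\frac{z}{w+b}I,\ \frac{z}{w+a}I\Big)+o(1).
$$

The error is uniform in the aspect ratio, by a subsequence argument. When $a\to0$, the formula follows from $\|Z^*Z-I\|\to0$.

Each bilinear form of this resolvent in unit vectors is $\kappa^{-2}$-Lipschitz in $Z$. Apply Gaussian concentration on a net of the unit sphere of $\operatorname{range}(E)$, which has size $e^{O(R)}$. Then replace $Z$ by $N$. With probability at least $1-e^{-cM}$, we find

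$$
K:=\big[E^*(z-\operatorname{dil}N)^{-1}E\big]^{-1}\approx K_0:=\operatorname{diag}\Big(\frac{w+b}{z}I,\ \frac{w+a}{z}I\Big).
$$

Here $\approx$ denotes a spectral-norm error that can be made arbitrarily small by taking $\theta$ small and $n$ large, uniformly in $A$ and $\Delta$.

Put $F=\operatorname{dil}\Sigma$. The Woodbury identity gives $E^*(z-\operatorname{dil}W)^{-1}E=(K-F)^{-1}$, whose norm is at most $1/\kappa$. The same bound holds for $(K_0-F)^{-1}$, because $\operatorname{Im}K_0\succeq\kappa I$. Now

$$F(K-F)^{-1}F=K(K-F)^{-1}K-K-F.$$

The unbounded term $F$ cancels when we compare $K$ with $K_0$. Hence $F(K-F)^{-1}F\approx F(K_0-F)^{-1}F$. Dividing the lower-right blocks by $z$ yields

$$
\Sigma U^*(\zeta-WW^*)^{-1}U\Sigma\approx\operatorname{diag}\big(t_i\,g_{t_i}(\zeta)\big),\qquad g_t(\zeta)=\frac{w}{(w+b)(w-t)},\tag{A.3}
$$

where $t_i=\sigma_i^2(A)$.

*Step 2: the limiting measure.* We have

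$$1/g_t=\zeta-(a+t)-b(a+t)/w,\qquad w=\zeta-1-ab/w.$$

These relations give the continued fraction for the first resolvent entry of $YY^*$, where $Y$ is half-infinite and lower bidiagonal. Its diagonal is $\sqrt{a+t},\sqrt a,\sqrt a,\dots$, and its subdiagonal entries equal $\sqrt b$. Thus $g_t(\zeta)=\int(\zeta-x)^{-1}d\mu_t(x)$ for a probability measure $\mu_t$ on $[0,\infty)$.

Above $\zeta_+=(\sqrt a+\sqrt b)^2$, the only possible singularity of $g_t$ is the pole at $w=t$. It is present when $t>\sqrt{ab}$. It contributes an atom of mass $(t^2-ab)/(t(t+b))$ at

$$x_t=t+1+ab/t=\zeta_++(t-\sqrt{ab})^2/t.$$

It follows that $t\,\mu_t([0,\zeta_+])=h_1(t)$. If $x_t\le\zeta_++3\gamma$ with $\gamma\in(0,1)$, then $t$ times the mass of the atom is at most $2(t-\sqrt{ab})=O(\sqrt\gamma)$. Consequently, uniformly in $t$,

$$
t\,\mu_t([0,\zeta_++3\gamma])\le h_1(t)+O(\sqrt\gamma),\qquad t\int\frac{d\mu_t(x)}{1+x}\le2.\tag{A.4}
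$$

*Step 3: a rational majorant.* Choose a continuous function $\chi_0$ between the indicators of $[0,\zeta_++\gamma]$ and $[0,\zeta_++3\gamma]$. Since $\zeta_+\in[1,2]$, we may choose it from a finite list that depends only on $\gamma$.

The functions $(1+x)/(x+\kappa^2)$ span a dense subspace of $C[0,\infty]$. Indeed, their span contains the constants and the functions $(x+\kappa^2)^{-1}$ for $\kappa\ne1$, and Stieltjes transforms determine measures. Hence some finite sum $\chi(x)=\sum_lc_l/(x+\kappa_l^2)$ satisfies

$$\chi_0(x)\le\chi(x)\le\chi_0(x)+\gamma/(1+x).$$

For small $\theta$, we have $\sigma_{R+1}^2(W)\le\|N\|^2\le\zeta_++\gamma$ except with probability $e^{-cM}$. Then $I-\Pi\preceq\chi(WW^*)$. Apply (A.3) at the finitely many points $\kappa_l$, and use (A.4). Choosing first $\gamma$ and then $\theta$ small, we get

$$\Sigma U^*(I-\Pi)U\Sigma\preceq h_1(\Sigma^2)+(\eta/2)I.$$

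Restoring the tail $A-[\![A]\!]_R$, whose norm is at most $\theta$, changes the quadratic form by $O(\theta)$. ∎

### A.4. Probabilistic Analysis of the Refinement

Write $\varepsilon_j=\|A-X_j\|_F$ and $\bar\tau=\tau_{\bar\varrho+1}(A)$.

**Proposition A.6.** *Let $X_0$ have rank at most $\bar\varrho$ and be independent of the sketching maps. With probability at least $1-e^{-cJ}$, the pair $(Q_J,P_J)$ is $(\nu,\eta)$-accurate for a number $\nu$ such that, for all $\varrho\le\bar\varrho$ and $r\ge\varrho$,*

$$
\nu\le(1+O(\eta))\frac{\tau_{\varrho+1}^2(A)}{k-\varrho}+e^{-cJ}\varepsilon_0^2,\qquad
\|A-[\![X_J]\!]_r\|_F^2\le(1+O(\eta))\,[\tau_{\varrho+1}^2(A)+\varrho\nu].
$$

*Proof.* If an iterate equals $A$, then all later rounds are exact. We may therefore ignore zero residuals.

*Step 1: Gaussian conditioning.* Condition on all randomness except $\mathcal G$. Let $E_1,E_2,\dots$ be the Gram–Schmidt basis of $D_0,D_1,\dots$ in the Frobenius inner product. Then $u_1,u_2,\dots$ is the Gram–Schmidt basis of $\mathcal G(E_1),\mathcal G(E_2),\dots$.

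The direction $E_i$ is determined by $\mathcal G(E_l)$ and $\mathcal G^*(u_l)$ for $l<i$. By induction, given these quantities, the compression of $\mathcal G$ from $\{E_l:l<i\}^\perp$ to $\{u_l:l<i\}^\perp$ is standard Gaussian.

This compression maps $E_i$ to $\chi_iu_i$, where $\chi_i$ is the norm of a standard Gaussian vector in $\mathbb F^{T_0-i+1}$. The matrix $\mathcal G^*(u_i)$ is orthogonal to $E_l$ for $l<i$, and its coefficient on $E_i$ is $\chi_i$. Its remaining component is a fresh standard Gaussian. Revealing it leaves the next compression Gaussian, which continues the induction.

Complete that component with an auxiliary standard Gaussian $Z_i'$ in $\operatorname{span}(E_1,\dots,E_i)$. We obtain

$$\mathcal G^*(u_i)=\chi_iE_i+Z_i-Z_i',$$

where $Z_1,\dots,Z_J$ are independent standard Gaussian matrices. If fewer than $J$ directions arise, add independent matrices to the list. With probability at least $1-e^{-cJ}$, all indices satisfy

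$$|\chi_i-\sqrt{T_0}|+\|Z_i'\|_F\le C\sqrt J,\qquad\|Z_i\|\le2\sqrt M.$$

*Step 2: the matrix $W_j$.* Write $D_{j-1}=\sum_ic_iE_i$. The map $\mathcal H_j$ is independent of these directions. Moreover, $\tilde c=Fc$, where $F$ is the triangular QR factor of $[\mathcal H_j(E_1),\dots,\mathcal H_j(E_p)]$.

By Bartlett's decomposition, the entries of $\sqrt qF$ above the diagonal are standard Gaussian. Its $i$th diagonal entry is the norm of a standard Gaussian vector in $\mathbb F^{q-i+1}$. Hence $\|F-I\|\le CJ^{3/2}/\sqrt q$ in every round, except with probability $e^{-cJ}$.

Put $x=\tilde c/\sqrt{T_0}$, padded to length $J$, and $\sigma=\|x\|$. Then

$$
W_j=A+\sum\nolimits_ix_iZ_i+\Delta,\qquad
\Delta=\sum\nolimits_i(\tilde c_i-c_i)E_i+\sum\nolimits_ix_i\big[(\chi_i-\sqrt{T_0})E_i-Z_i'\big].\tag{A.5}
$$

The preceding estimates give

$$\|\Delta\|_F\le CJ^{5/2}\sigma=o(\sigma\sqrt M),\qquad M\sigma^2=(1+o(1))\,\varepsilon_{j-1}^2/k.$$

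Since $X_{j-1}$ has rank at most $k$, we also have

$$\sigma_{R+1}^2(A)\le\varepsilon_{j-1}^2/(R-k)\le\theta^2\varepsilon_{j-1}^2/(2k).\tag{A.6}$$

*Step 3: uniformity in $x$.* The vector $x$ depends on the $Z_i$, so we use a net. The shell $\{e^{-J}\varepsilon_0\le\|x\|\le\varepsilon_0\}\subset\mathbb F^J$ has a deterministic net of relative mesh $1/M$ and size $e^{O(JL)}$.

At each net point $x'$ with $\sigma_{R+1}(A)\le\theta\|x'\|\sqrt M$, apply Lemma A.5 after dividing by $\|x'\|\sqrt M$. All these applications succeed except with probability $e^{-cM}$.

Suppose that $x$ lies in the shell. Replacing it by a nearby net point adds $o(\sigma\sqrt M)$ to $\|\Delta\|$, and (A.6) verifies the hypothesis on $A$. Thus $(Q_j,P_j)$ is $(\nu_j,\eta)$-accurate, where

$$\nu_j=(1+\eta)\,\varepsilon_{j-1}^2/k+e^{-J}\varepsilon_0^2.\tag{A.7}$$

The same conclusion holds when $\sigma<e^{-J}\varepsilon_0$. In that case, both projection errors have Frobenius norm at most

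$$\varepsilon_{j-1}+2\|W_j-A\|_F\le M^3\sigma\le\sqrt{\eta\nu_j}.$$

*Step 4: the recurrence.* Since $k\le n^{3/4}$, we have $R+J=o(\sqrt q)$. The $j$th core maps are independent of $(Q_j,P_j)$, so Lemma A.4 applies with $u=J$. For $\varrho\le\bar\varrho$ and $r\ge\varrho$,

$$\|A-[\![X_j]\!]_r\|_F^2\le(1+6\eta)^3[\tau_{\varrho+1}^2(A)+\varrho\nu_j].\tag{A.8}$$

For $r\ge k$, equations (A.7) and (A.8) form an affine recurrence for $\varepsilon_j^2$. Its slope is $(1+O(\eta))\varrho/k\le1-\delta/2$. Therefore

$$
\varepsilon_j^2\le(1+O(\eta))\frac{k\,\tau_{\varrho+1}^2(A)}{k-\varrho}+\big[(1-\delta/2)^j+O(ke^{-J})\big]\varepsilon_0^2.
$$

Take $\varrho=\bar\varrho$ and use $\bar\tau\le\varepsilon_0$ to get $\varepsilon_j=O(\varepsilon_0)$. Hence $\sigma\le\varepsilon_0$ in the next round, and Step 3 applies inductively. Finally, set $\nu=\nu_J$. ∎

### A.5. Probabilistic Analysis of the Pilot

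**Lemma A.7.** *The pilot exists almost surely, and $\mathbb E\|A-X_\star\|_F^4\le M^C\bar\tau^4$.*

*Proof.* Abbreviate $\varrho=\bar\varrho$ and $A_\circ=[\![A]\!]_\varrho$. Let $\beta=1$ over $\mathbb R$ and $\beta=2$ over $\mathbb C$. Let $\mathcal K$ be the set of matrices $t(X-A_\circ)$ of unit Frobenius norm, where $t>0$ and $\operatorname{rank}X\le\varrho$. We claim that $\mathcal K$ has an $\epsilon$-net of size

$$(M^C/\epsilon)^{\beta(\varrho M+1)}\qquad(0<\epsilon<1).\tag{A.9}$$

Choose $\varrho$ rows of maximal volume in a basis for a $\varrho$-dimensional space containing $\operatorname{range}(X)$. There are at most $m^\varrho$ choices. With these rows first, $X=\begin{bmatrix}I\\Y\end{bmatrix}X'$, where $|Y_{ij}|\le1$. Let $A',A''$ be the corresponding row blocks of $A_\circ$. Then

$$
t(X-A_\circ)=\begin{bmatrix}V\\YV+t(YA'-A'')\end{bmatrix},\qquad V=t(X'-A').
$$

Here $\|V\|_F\le1$. The triple $(Y,1,t(YA'-A''))$ has norm at most $3M$. It lies in the graph of $t\mathcal L$, where $\mathcal L(Y,y)=YA'-yA''$. This graph has dimension $\varrho(m-\varrho)+1$.

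An SVD of $\mathcal L$ gives the graph an orthonormal basis $(\cos\phi_i\,e_i,\sin\phi_i\,f_i)$, with $\phi_i=\arctan(t\sigma_i(\mathcal L))$. Each angle is bounded and monotone in $t$. Thus $M^C/\epsilon$ values of $t$ approximate all these bases to accuracy $\epsilon M^{-10}$. Take volumetric nets for the coordinates in these bases and for $V$. There are at most $\varrho M$ such coordinates over $\mathbb F$, which proves (A.9).

Put $\gamma_\star=\inf_{D\in\mathcal K}\|\mathcal G(D)\|$. For a fixed unit $D$, the Gaussian density bound gives $\mathbb P\{\|\mathcal G(D)\|\le y\}\le y^{\beta T_0}$. For $0<x<1$, use (A.9) with $\epsilon=x^{1+\delta/8}/M^2$:

$$
\mathbb P\{\gamma_\star<x\}\le(M^Cx^{-1-\delta/8})^{\beta(\varrho M+1)}(2x)^{\beta T_0}+\mathbb P\{\|\mathcal G\|>M^2x^{-\delta/8}\}.
$$

Since $(1+\delta/8)(\varrho M+1)\le(1-\delta/2)T_0$, the first term is at most $(M^Cx^{\delta/2})^{\beta T_0}$. The second is at most $\exp(-cM^4x^{-\delta/4})$. Their sum is at most $x^9$ for $x\le M^{-C'}$. Hence $\mathbb E\gamma_\star^{-8}\le M^C$.

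In particular, $\gamma_\star>0$ almost surely. The pilot objective is then coercive on a closed set, so it has a minimizer. Optimality gives

$$\|A-X_\star\|_F\le\bar\tau+2\|\mathcal G(A-A_\circ)\|/\gamma_\star.$$

The Cauchy–Schwarz inequality completes the proof. ∎

### A.6. The Endgame

The pilot depends on $\mathcal G$, so Proposition A.6 does not apply directly. The added noise $\lambda\Xi$ masks this dependence.

**Proposition A.8.** *With the initialization of Section 2.2, the conclusions of Proposition A.6 hold without the term $e^{-cJ}\varepsilon_0^2$, and $\hat A=X_J$, with probability at least $1-e^{-c\sqrt J}$.*

*Proof.* If $\bar\tau=0$, the pilot and all iterates equal $A$. Assume $\bar\tau>0$. Lemma A.7 and Gaussian concentration show that, except with probability $e^{-\sqrt J}$,

$$\bar\tau\le\|A-X_\star\|_F\le e^{\sqrt J}\bar\tau,\qquad\tfrac12\le\hat e/\|A-X_\star\|_F\le2.\tag{A.10}$$

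On this event, $\lambda$ is one of $O(\sqrt J)$ deterministic powers of two in $[\bar\tau,4e^{2\sqrt J}\bar\tau]$.

Fix one such value $\lambda_0$. The ideal start $[\![A+\lambda_0\Xi]\!]_{\bar\varrho}$ is independent of the sketching maps. Its error is at most $\bar\tau+2\lambda_0\|\Xi\|_F\le e^{3\sqrt J}\bar\tau$, except with probability $e^{-cM}$. For this start, the additive term in Proposition A.6 is at most $\eta\bar\tau^2/k$, so it can be absorbed.

Now condition on all the sketching maps. Suppose that (A.10) holds and $\lambda=\lambda_0$. The laws of $X_\star+\lambda_0\Xi$ and $A+\lambda_0\Xi$ differ in total variation by at most

$$\|A-X_\star\|_F/\lambda_0\le2e^{-\sqrt J}.$$

Thus the probability that (A.10) holds, $\lambda=\lambda_0$, and the actual refinement fails is at most $e^{-cJ}+2e^{-\sqrt J}$. Sum over $\lambda_0$.

On success, $\|A-X_J\|_F=O(\bar\tau)$. Then (A.10) gives $\|X_J-X_\star\|_F=O(\hat e)$, so $X_J$ is accepted. ∎

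*Proof of Theorem 4.1.* Fix $\varrho\le\min\{r,\bar\varrho\}$. On the event of Proposition A.8, the squared error is at most

$$(1+O(\eta))\frac{k}{k-\varrho}\tau_{\varrho+1}^2(A).$$

On every outcome, the acceptance test ensures that

$$\|A-[\![\hat A]\!]_r\|_F\le\tau_{r+1}(A)+2\|A-\hat A\|_F\le\tau_{\varrho+1}(A)+2\|A-X_\star\|_F+2M\hat e.$$

By Lemma A.7, the last expression has fourth moment at most $M^C\tau_{\varrho+1}^4(A)$. By Cauchy–Schwarz, the failure event contributes at most $M^Ce^{-c\sqrt J}\tau_{\varrho+1}^2(A)=o(1)\tau_{\varrho+1}^2(A)$. Choose $\eta$ small, and minimize over $\varrho$. ∎

## Appendix B. Analysis of the Block Sketch

We prove Theorem 4.2. If $A$ was padded, the parameters $a,b$ refer to the padded shape, which is also the shape of each block.

Fix $\varrho\le\bar\varrho$, and put

$$\nu=(1+C_0\eta)\,\tau_{\varrho+1}^2(A)/(k-\varrho),$$

where $C_0$ is large and depends only on $\delta$. If the pilots are omitted, add $M^{-12}\|A\|_F^2$ to $\nu$. If $\nu=0$, run the argument with any positive $\nu$ and let it decrease to zero. We may therefore scale to $\nu=1$, so that $\tau_{\varrho+1}^2(A)\le k$.

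Let $\gamma>0$ be small in terms of $\eta$. Split

$$A=U\Sigma V^*+A_{\rm lo},$$

where $\Sigma$ contains the singular values that are at least $\gamma$. There are at most $2k/\gamma^2$ of them. Also, $\|A_{\rm lo}\|\le\gamma$ and $\|A_{\rm lo}\|_F^2\le2k$.

We use $O(B)$ events below, each with failure probability $O(M^{-10})$. This leaves room for a union bound over $\varrho$.

### B.1. The Blocks

The maps $\Phi_i=\sqrt B\,S_i$ and $\Psi_i=\sqrt B\,S_i'$ are independent SRFTs, and $A_i=\Phi_iA\Psi_i^*$. Fact A.1 applies to them, and to $\Omega$ and $\Upsilon$, with $\vartheta=1/(kL)$. It gives the following estimates:

- The Gram matrices of $\Phi_iU$, $\Psi_iV$, and $\Omega V$ are within $\gamma$ of the identity.
- The matrices $\Phi_iA_{\rm lo}$, $\Phi_iA_{\rm lo}\Psi_i^*$, and $A_{\rm lo}\Omega^*$ have norm at most $2\gamma$.
- The tails satisfy $\tau_{\varrho+1}^2(A_i)\le\|\Phi_i(A-[\![A]\!]_\varrho)\Psi_i^*\|_F^2\le(1+\vartheta)^2\tau_{\varrho+1}^2(A)$.

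The corresponding estimates hold for $A^*$.

Each block has a storage ratio $k'\in[(1-2\eta)k,k]$, so $\varrho\le(1-\delta/2)k'$. Its sides are at least $k^3L^{25}$, so the results of Appendix A apply to it. In particular, Proposition A.8 fails with probability at most $\exp(-cL^{25/24})\le M^{-10}$.

Condition on the scramblers, and apply that proposition to each block. Without pilots, use Proposition A.6 instead; its additive term is at most $e^{-cL^2}\|A\|_F^2$. In either case, every pair $(Q^{(i)},P^{(i)})$ is $(1,\eta)$-accurate for $A_i$. The union bound does not need independence between blocks.

### B.2. From the Blocks to the Whole Matrix

Put $\Pi_i=Q^{(i)}Q^{(i)*}$. The sum $\Pi=\sum_iS_i^*\Pi_iS_i$ is an orthogonal projector.

**Lemma B.1.** *On the preceding events, $A^*(I-\Pi)A\preceq h_1(A^*A)+2\eta I$.*

*Proof.* Fix $i$. Take the polar decomposition $\Psi_iV=\tilde VK$, so that $\|K-I\|\le\gamma$. We claim that

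$$\big\|(I+A_i^*A_i)^{-1}-(I+\tilde V\Sigma^2\tilde V^*)^{-1}\big\|=O(\gamma).\tag{B.1}$$

There are three comparisons, each uniform in $\Sigma$.

1. The map $X\mapsto(I+X^*X)^{-1}$ is $1$-Lipschitz, since up to a phase it is a block of $(\mathrm i-\operatorname{dil}X)^{-1}$. We may thus replace $A_i$ by $X=(\Phi_iU)\Sigma K\tilde V^*$ at cost $2\gamma$.
2. The matrix $X^*X$ lies between $(1\pm\gamma)\tilde VK\Sigma^2K\tilde V^*$. Operator monotonicity of the inverse lets us remove $\Phi_iU$ at cost $O(\gamma)$.
3. The identity $(I+K\Sigma^2K)^{-1}=K^{-1}(K^{-2}+\Sigma^2)^{-1}K^{-1}$ lets us remove $K$ at cost $O(\gamma)$.

This proves (B.1).

The function $h_1$ is bounded and $3$-Lipschitz in $(1+t)^{-1}\in[0,1]$. It is therefore within $\eta/8$ of a Bernstein polynomial in that variable, whose degree and coefficients are bounded in terms of $\eta$. For small $\gamma$, (B.1) yields

$$\|h_1(A_i^*A_i)-\tilde Vh_1(\Sigma^2)\tilde V^*\|\le\eta/2.\tag{B.2}$$

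Let $x$ be a unit vector, and put $y=\tilde VV^*x$. The vector $\Phi_iAx$ is within $O(\gamma)$ of $A_i\tilde VK^{-1}V^*x$. Accuracy of the block gives $\|(I-\Pi_i)A_i\|\le2$, so

$$\|(I-\Pi_i)\Phi_iAx\|\le\|(I-\Pi_i)A_iy\|+O(\gamma).$$

Square this inequality, and use block accuracy and (B.2):

$$\|(I-\Pi_i)\Phi_iAx\|^2\le x^*Vh_1(\Sigma^2)V^*x+2\eta\le x^*h_1(A^*A)x+2\eta.$$

The average of the left-hand side over $i$ is $\|(I-\Pi)Ax\|^2$. ∎

### B.3. The Links and the Core

The projector $\Pi$ has large rank. It remains to show that the thin basis $Q$ does nearly as well.

Lemma B.1 gives $\|(I-\Pi)A\|^2\le2$. Hence

$$\|(I-\Pi)A\|_F^2\le2\varrho+\tau_{\varrho+1}^2(A)\le3k.$$

The maps $\Gamma$ and $\Omega$ are independent of the scramblers and the block bases. Apply Fact A.2 to each term of (2.2), with tolerance $\gamma/\sqrt k$ and $u=10L$. This is permitted because $k(R+L)=o(\ell)$. Sum the squared errors and use Fact A.1 to obtain

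$$\|\hat Y-\Pi A\Omega^*\|_F\le\frac{\gamma}{\sqrt k}\|(I-\Pi)A\Omega^*\|_F=O(\gamma).$$

Set $\Theta=(V^*\Omega^*)^\dagger V^*$. Then $\|\Theta\|\le2$, and

$$A\Omega^*\Theta=U\Sigma V^*+A_{\rm lo}\Omega^*\Theta$$

is within $O(\gamma)$ of $A$. Therefore $\|\hat Y\Theta-\Pi A\|=O(\gamma)$. For every unit vector $x$,

$$\|(I-QQ^*)Ax\|\le\|Ax-\hat Y\Theta x\|\le\|(I-\Pi)Ax\|+O(\gamma).$$

Deleting padded rows can only decrease the middle term. For small $\gamma$, we conclude that

$$A^*(I-QQ^*)A\preceq h_1(A^*A)+3\eta I.$$

The same argument applies to $P$ and $h_2$. Undoing the scaling, $(Q,P)$ is $(\nu,3\eta)$-accurate.

Both bases have at most $\ell$ columns, and they are independent of the final core maps. Since $\ell^2L^3=o(s)$, Lemma A.4 gives, for all $r\ge\varrho$,

$$\|A-[\![\hat A]\!]_r\|_F^2\le(1+6\eta)^3\,[\tau_{\varrho+1}^2(A)+\varrho\nu].$$

Substitute the value of $\nu$, choose $\eta$ small, and take the union bound over $\varrho$. This proves both assertions of Theorem 4.2. ∎

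## Appendix C. Analysis of the Lower Bound

We prove Theorem 4.3. Adding measurements can only help, so assume that the kernel of the sketch has dimension exactly $p=mn-T$.

### C.1. A Gaussian Prior

Let $\mathcal I=\{(i,j):i,j>\varrho\}$, which has $mn-d_\varrho$ elements. Let $X$ have independent centered Gaussian entries, with variance $1$ on $\mathcal I$ and variance $1/\epsilon$ elsewhere. Draw independent Haar orthogonal or unitary matrices $U,V$, and set

$$A=U\big(t\operatorname{diag}(I_\varrho,0)+X\big)V^*.$$

We always have $\tau_{\varrho+1}(A)\le\|X\|_F$. For large $t$, we also have

$$\tau_{\varrho+1}(A)\le\|X_{22}-X_{21}(tI+X_{11})^{-1}X_{12}\|_F.$$

The reverse Fatou lemma gives $\limsup_{t\to\infty}\mathbb E\,\tau_{\varrho+1}^2(A)\le mn-d_\varrho$.

Reveal $U,V,t$ and the sketching map to the reconstruction. In the coordinates of $X$, choose an orthonormal basis for the kernel. Entry $e$ of the kernel element with coefficients $\xi\in\mathbb F^p$ has the form $v_e^*\xi$, where $\sum_ev_ev_e^*=I$.

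The posterior law of the kernel coefficients of $X$ is Gaussian, with precision matrix

$$F+\epsilon\sum_{e\notin\mathcal I}v_ev_e^*,\qquad F=\sum_{e\in\mathcal I}v_ev_e^*.$$

No estimator has conditional mean-square error below the trace of the inverse of this matrix. Let $t\to\infty$ and then $\epsilon\downarrow0$. Monotone convergence gives

$$\Lambda\,(mn-d_\varrho)\ge\mathbb E\operatorname{tr}F^{-1}.\tag{C.1}$$

In particular, $F$ is almost surely invertible. Hence $p\le|\mathcal I|$, which means $T\ge d_\varrho$.

### C.2. Leverage Scores

Since $\sum_ev_ev_e^*=I$,

$$\operatorname{tr}F^{-1}=p+\sum_{e\notin\mathcal I}v_e^*F^{-1}v_e.\tag{C.2}$$

Fix $e\notin\mathcal I$. Enlarge $\mathcal I$ by one row and one column to a rectangle $\mathcal I'$ that contains $e$. It has $mn-d_{\varrho-1}$ elements. Put

$$F'=\sum_{f\in\mathcal I'}v_fv_f^*,\qquad\omega_f=v_f^*(F')^{-1}v_f.$$

The scores $\omega_f$ sum to $p$ over $\mathcal I'$. Row and column permutations act transitively on $\mathcal I'$ and preserve the Haar laws. The scores therefore have a common expectation,

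$$\mathbb E\,\omega_e=p/(mn-d_{\varrho-1}).$$

Because $F\preceq F'-v_ev_e^*$, the Sherman–Morrison formula and Jensen's inequality give

$$\mathbb E\,v_e^*F^{-1}v_e\ge\mathbb E\frac{\omega_e}{1-\omega_e}\ge\frac{p}{T-d_{\varrho-1}}.$$

Sum over the $d_\varrho$ entries outside $\mathcal I$, and combine (C.1) with (C.2). ∎
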